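\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Telescoping Proof of the Two-Phase Scaling Law\\ for Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical scaling laws describe the loss of a trained model by one term for its size and another for the length of training. Volkova, Safaryan, Lampert and Alistarh derived a law of this form for gradient descent on a spectrally truncated quadratic. Their proof splits a spectral integral at a cutoff, which is chosen separately for each of two phases. In this work, we prove their theorem with one finite telescoping sum and the inequality $1+x\le e^x$. The argument 1) needs no cutoff and no integration, 2) covers both phases by a single non-asymptotic bound, and 3) strengthens the conclusion in each phase under the same assumptions.
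\end{abstract}

\section{Introduction}

The budget for pretraining a language model is commonly planned by extrapolating from smaller runs \citep{kaplan,hoffmann}. The usual model for the loss with $N$ parameters and $D$ tokens is the Chinchilla law
\begin{equation}\label{eq:chinchilla}
L=E+\frac{A}{N^{\alpha}}+\frac{B}{D^{\beta}}.
\end{equation}
\citet[Theorem~6.3]{volkova} explain this form through $k$ steps of gradient descent (GD) on the top $d$ eigen-directions of a quadratic with spectral dimension $\omega$. Writing $\lambda_d$ for the smallest trained eigenvalue, scaled by the step size, they show that
\begin{equation}\label{eq:original}
L(\theta_k^d)=L^*+\Theta(\lambda_d^{\omega})+
\begin{cases}
\widetilde{\mathcal O}(k^{-\omega}) & \text{if } k\lambda_d\le1 \quad\text{(Phase 1)},\\
\mathcal O(e^{-2k\lambda_d}) & \text{if } k\lambda_d>1 \quad\text{(Phase 2)}.
\end{cases}
\end{equation}
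Here $\widetilde{\mathcal O}$ allows logarithmic factors, and $\Theta$ has the strong meaning that the ratio tends to a positive finite limit. The work lies in bounding the last term, the optimization error.

\paragraph{Contribution.} We give a more elementary proof of \eqref{eq:original}. The key observation is that the weight of the $i$-th direction is the drop in approximation error between widths $i-1$ and $i$. We bound the fraction of this weight that survives training in terms of the same two approximation errors, and the sum over directions then telescopes.

Concretely, we obtain the following.
\begin{itemize}
\item A self-contained proof of \eqref{eq:original} in three short steps (Appendix~\ref{apx:proofs}). It takes one limit, to use the definition of spectral dimension. The rest is algebra and $1+x\le e^x$.
\item One bound for all $k$ and $d$ (Theorem~\ref{thm:main}). It removes the logarithm in Phase~1 and gains a factor $\lambda_d^\omega$ in Phase~2.
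\item A matching lower bound on the excess loss (Corollary~\ref{cor:two-sided}).
\end{itemize}

\section{Background and Related Work}

\paragraph{Splitting the Spectrum.} The truncated model and the error decomposition used here are those of \citet{volkova}, and the notion of spectral dimension comes from \citet{berthier}. To prove \eqref{eq:original}, \citet{volkova} cut the integral $\int(1-\lambda)^{2k}d\sigma(\lambda)$ over the trained spectrum at a free level $u$ and estimate the two pieces differently. They then take $u=\omega\log k/(2k)$ in Phase~1 and $u=\lambda_d$ in Phase~2. The first choice costs a factor $(\log k)^\omega$. In contrast, we apply the same estimate to every direction in both phases, so there is nothing to balance.

\paragraph{Rates Without Truncation.} For $d=\infty$, the rate $k^{-\omega}$ without a logarithm is known. Building on \citet{neubauer}, \citet{andreev} characterizes it for the Landweber iteration, using a Beta integral and Stirling's formula. \citet{vy21} derive loss asymptotics from power laws for the eigenvalues and for the tail sums of the target, and we work with the same tail sums. \citet{vy24} compare $\sigma$ with an exact power-law measure, while \citet{bach} uses the $z$-transform and a Tauberian theorem. More recently, \citet{desa} extend the theory to stochastic methods and give an incomplete-Gamma correction for finite dimension.

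The shortest route we know to this rate is the classical identity
$\int e^{-2k\lambda}d\sigma(\lambda)=\int_0^\infty\sigma\big((0,\tfrac{t}{2k})\big)e^{-t}dt$
from the theory of Laplace transforms \citep[Chapter~XIII]{feller}. It is also brief, and it gives a better constant than ours. However, it exchanges two integrals and then needs the Gamma integral. We replace both operations by a termwise inequality in a finite sum.

\paragraph{Elementary Ingredients.} Our Step~2 is a shifted form of the textbook estimate $\lambda^\omega(1-\lambda)^k\le(\omega/k)^\omega$ for the Landweber iteration \citep[Chapter~6]{engl}. The telescoping of $(s_i-s_{i-1})/(s_is_{i-1})$ in Step~3 is the device behind the Abel--Dini--Pringsheim theorem \citep[\S39]{knopp}, also familiar from analyses of AdaGrad. What that step establishes is a discrete case of the fact that a bounded function in weak $L^1$ lies in $L^2$ \citep[Section~1.1]{grafakos}. Our contribution is to combine these ideas into a proof of \eqref{eq:original}. No cited result is used in the proof.

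\section{Theoretical Analysis}

\paragraph{Problem Setup.} Let $H$ be a compact positive semidefinite operator on an infinite-dimensional separable Hilbert space, and let
$L(\theta)=L^*+\frac12\langle\theta-\theta^*,H(\theta-\theta^*)\rangle$.
For a step size $\gamma>0$, write $\gamma H=\sum_{i\ge1}\lambda_i\,u_i\otimes u_i$ with orthonormal $u_i$ and $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. Define the weights and the spectral measure by
\[
w_i=\frac{\lambda_i\langle\theta^*,u_i\rangle^2}{2\gamma},
\qquad
\sigma=\sum_{i\ge1}w_i\,\mathrm{Dirac}(\lambda_i).
\]
The total weight is $L(0)-L^*<\infty$. We will not need $\|\theta^*\|$ itself to be finite.

\paragraph{Truncation and Error Decomposition.} The model and the spectral assumption are unchanged from \citet{volkova}.

\begin{definition}[Spectral truncation]
The point $\theta_k^d$ is the result of $k$ steps of GD with step size $\gamma$, started at $0$, on the restriction of $L$ to $\mathrm{span}(u_1,\dots,u_d)$.
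\end{definition}

Each step multiplies the coordinate $\langle\theta-\theta^*,u_i\rangle$ by $1-\lambda_i$ if $i\le d$, and leaves it unchanged if $i>d$. Hence
\begin{equation}\label{eq:decomp}
L(\theta_k^d)-L^*
=\underbrace{\sum_{i>d}w_i}_{\text{approximation error }a_d}
+\underbrace{\sum_{i=1}^{d}w_i(1-\lambda_i)^{2k}}_{\text{optimization error }r_{k,d}}.
\end{equation}
With $a_0$ denoting the total weight, we have $w_i=a_{i-1}-a_i$ for every $i\ge1$.

\begin{definition}[Spectral dimension]\label{def:dim}
Put $G(u)=\sigma((0,u))$. The measure $\sigma$ has spectral dimension $\omega>0$ if there is a constant $c>0$ such that $G(u)/u^\omega\to c/\omega$ as $u\to0^+$.
\end{definition}

This condition requires infinitely many positive eigenvalues, so every $\lambda_i$ is positive. Compactness gives $\lambda_i\to0$. We can now state the main result, whose proof is in Appendix~\ref{apx:proofs}.

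\begin{theorem}[One bound for both phases]\label{thm:main}
Let $\sigma$ have spectral dimension $\omega>0$. Then $a_d/\lambda_d^\omega\to c/\omega$ as $d\to\infty$, the constant $M=\sup_{i\ge1}a_{i-1}/\lambda_i^\omega$ is finite, and for all $k,d\ge1$,
\begin{equation}\label{eq:main}
0\le r_{k,d}\le 4M\Big(\lambda_d+\frac{\omega}{k}\Big)^{\omega}e^{-2k\lambda_d}.
\end{equation}
\end{theorem}

The first assertion is the term $\Theta(\lambda_d^\omega)$ of \eqref{eq:original}, in the strong sense. The two phases correspond to which of $1/k$ and $\lambda_d$ is larger in \eqref{eq:main}. Set $C=4M(1+\omega)^\omega$, which depends on neither $k$ nor $d$.

\smallskip
\noindent\underline{Phase 1.} For $k\lambda_d\le1$ we have $\lambda_d+\omega/k\le(1+\omega)/k$, so
\[
r_{k,d}\le C\,k^{-\omega}.
\]
\underline{Phase 2.} For $k\lambda_d>1$ we have $\lambda_d+\omega/k\le(1+\omega)\lambda_d$, so
\[
r_{k,d}\le C\,\lambda_d^\omega\,e^{-2k\lambda_d}\le C\,e^{-2k\lambda_d}.
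\]
Together with \eqref{eq:decomp}, this gives \eqref{eq:original} in full. The extra factor $\lambda_d^\omega$ matters near the transition. If $k,d\to\infty$ with $k\lambda_d\to2$, for instance, the bound $\mathcal O(e^{-2k\lambda_d})$ stays of constant order, whereas ours decays as $k^{-\omega}$.

Letting $d\to\infty$ in \eqref{eq:main} also recovers the known rate for the untruncated iterates $\theta_k$, in the form $L(\theta_k)-L^*\le4M(\omega/k)^\omega$.

\paragraph{Tightness of the Law.} The resulting bound on the excess loss is optimal up to a constant factor.

\begin{corollary}[Two-sided scaling law]\label{cor:two-sided}
If $\sigma$ has spectral dimension $\omega>0$, there are constants $C_-,C_+>0$ such that for all $k,d\ge1$,
\[
C_-\big(\lambda_d^\omega+k^{-\omega}\big)\le L(\theta_k^d)-L^*\le C_+\big(\lambda_d^\omega+k^{-\omega}\big).
\]
\end{corollary}

When $\lambda_d$ decays as a power of $d$, the excess loss therefore has the form \eqref{eq:chinchilla} up to constants in both phases, with $d$ in the role of $N$ and $k$ in the role of $D$. For exact power decays, \citet{volkova} also compute leading constants for the optimization error. That computation is separate from their theorem, and we do not revisit it.

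\section{Conclusion}

We asked how little is needed to prove the two-phase scaling law for spectrally truncated GD. Writing the weights as differences of approximation errors reduces the problem to a finite telescoping sum. This removes the cutoff and the separate treatment of the phases, and it determines the excess loss up to constants for every width and every number of steps.

\appendix

\section{Deferred Proofs}\label{apx:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Approximation error.} The eigenvalues are positive and sorted, so\footnote{\citet{volkova} use the equality $a_d=G(\lambda_d)$, which can fail when $\lambda_{d+1}=\lambda_d$. The inequalities \eqref{eq:sandwich} also cover repeated eigenvalues.}
\begin{equation}\label{eq:sandwich}
G(\lambda_i)\le a_i\le a_{i-1}\le G(\lambda_i+\lambda_i^2).
\end{equation}
Divide by $\lambda_i^\omega$. Since $\lambda_i\to0$, both ends tend to $c/\omega$ by Definition~\ref{def:dim}, and hence so do both middle terms. This proves the claimed limit and shows that $0<M<\infty$.

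\medskip
\noindent\textbf{Step 2: One direction.} Put $\mu=\lambda_d+\omega/k$ and $\varepsilon=M\mu^\omega$. For $i\le d$, let $q_i=e^{-k(\lambda_i-\lambda_d)}\le1$. Since $\mu\ge\lambda_d$ and $k\mu/\omega\ge1$,
\[
\lambda_i\le\mu\Big(1+\frac{k(\lambda_i-\lambda_d)}{\omega}\Big)\le\mu\,q_i^{-1/\omega}.
\]
Thus $a_{i-1}q_i\le M\lambda_i^\omega q_i\le\varepsilon$. Adding $\varepsilon q_i\le\varepsilon$ gives
\begin{equation}\label{eq:one-direction}
q_i\le\frac{2\varepsilon}{\varepsilon+a_{i-1}}.
\end{equation}

\medskip
\noindent\textbf{Step 3: Telescoping.} By \eqref{eq:one-direction} and $w_i=a_{i-1}-a_i\ge0$,
\[
\sum_{i=1}^d w_iq_i^2
\le4\varepsilon^2\sum_{i=1}^d\frac{a_{i-1}-a_i}{(\varepsilon+a_{i-1})(\varepsilon+a_i)}
=4\varepsilon^2\Big(\frac1{\varepsilon+a_d}-\frac1{\varepsilon+a_0}\Big)
\le4\varepsilon.
\]
Finally, $0\le1-\lambda_i\le e^{-\lambda_i}$ gives $(1-\lambda_i)^{2k}\le e^{-2k\lambda_d}q_i^2$. Therefore $0\le r_{k,d}\le4\varepsilon\,e^{-2k\lambda_d}$, which is \eqref{eq:main}.
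\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two-sided}]
We have $a_d\le a_{d-1}\le M\lambda_d^\omega$, and \eqref{eq:main} gives $r_{k,d}\le C\max\{\lambda_d,1/k\}^\omega$. So the upper bound holds with $C_+=M+C$.

For the lower bound, let $m=\inf_{0<u\le1}G(u)/u^\omega$. This is positive, because the ratio has a positive limit at $0$ and $G$ is non-decreasing. By \eqref{eq:decomp} and \eqref{eq:sandwich},
\[
L(\theta_k^d)-L^*\ge G(\lambda_d)\ge m\lambda_d^\omega.
\]
If $\lambda_i<1/(4k)$, then whether or not $i\le d$, the coefficient of $w_i$ in \eqref{eq:decomp} is at least $(1-\lambda_i)^{2k}\ge1-2k\lambda_i\ge\frac12$. Hence
\[
L(\theta_k^d)-L^*\ge\frac12\,G\Big(\frac1{4k}\Big)\ge\frac m2\,(4k)^{-\omega}.
\]
Averaging the two displays gives the lower bound with $C_-=m/4^{\omega+1}$.
\end{proof}

\end{document}
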